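\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\CAP}{\operatorname{cap}}
\newcommand{\RR}{{\cal R}}
\newcommand{\KK}{{\cal K}}

\begin{document}

\mainmatter
\title{The Output Size of Controlled Perturbation:\\
Convex Hulls and Delaunay Triangulations\\ in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Output Size of Controlled Perturbation}
\maketitle

\begin{abstract}
Controlled perturbation makes a geometric algorithm reliable by running it on a random input near the given one. The existing theory bounds the arithmetic precision that this needs. It does not bound a second cost of the method: a degenerate input with a small output may turn into an input with a large output.

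We bound this cost for convex hulls and Delaunay triangulations in every fixed dimension $d\ge3$, where size means the number of flags. We define a \emph{tapered} random perturbation that moves each coordinate by at most $\delta\le1/2$. For every input of $n$ points in $[-1,1]^d$, the expected size of the perturbed hull is within a factor $O(\log^{(d-1)/2}n\cdot\log^{d-2}(\delta^{-1}\log n))$ of the smallest size that any perturbation of magnitude at most $\delta$ achieves on that input. For large $n$ and $\exp(-n^{1/(3d)})\le\delta\le\log^{-2}n$, this factor is optimal up to a constant among all policies that choose their shifts without seeing the input. For Delaunay triangulations we prove a polylogarithmic factor with an additive term $O(n)$. The customary uniform perturbation has no such guarantee for hulls: it can turn a box into a polytope with $\Omega(n^{\lfloor(d-1)/2\rfloor/3})$ faces.
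\end{abstract}

\section{Introduction}

\subsection{Perturbation and Output Size}

Geometric algorithms are usually designed for exact arithmetic and for inputs in general position. \emph{Symbolic perturbation}~\cite{EM90,ECS97} removes the second assumption by an infinitesimal motion of the input. \emph{Controlled perturbation}, due to Halperin and Shelton~\cite{HS98}, removes both. It moves the input by a small random amount, evaluates the predicates in floating-point arithmetic, and starts again if a sign cannot be certified. Funke et al.~\cite{FKMS05} applied it to Delaunay triangulations and convex hulls. Mehlhorn, Osbild and Sagraloff~\cite{MOS11} and Osbild~\cite{O12} developed general methods to determine the necessary precision.

Precision is only one part of the cost. Burnikel, Mehlhorn and Schirra~\cite{BMS94} objected to perturbation because it can slow down the computation on highly degenerate inputs; see also~\cite{ABS97}. Osbild~\cite[Section~1.1]{O12} names this drawback as part of the ``shady side'' of controlled perturbation, and his analysis does not cover it. The difficulty lies in the output itself. If many points lie on one facet of a convex hull, a perturbation breaks this facet into pieces, and every algorithm has to report all of them.

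\emph{Smoothed analysis} studies the expected size of a perturbed hull. Damerow and Sohler~\cite{DS04} and Devillers et al.~\cite{DGGT16} bound its maximum over all inputs. Perturbed samples of a sphere are analyzed in~\cite{DGGT16,CY21}. Khanimov and Sharir~\cite{KS15} study the Delaunay triangulations of perturbed planar grids and regular polygons. The worst-case bounds grow polynomially in the inverse noise level and do not take the size of the original output into account. They therefore do not say whether an input with a small output keeps a small output.

Here we ask for a guarantee for each individual input. We compare a random perturbation with the best perturbation of the same magnitude, chosen with full knowledge of the input. Leaving the input unchanged is one of the competing choices.

\subsection{Our contribution}

The dimension $d\ge3$ is fixed. The input consists of $n$ points in $[-1,1]^d$, and each coordinate may move by at most $\delta\le1/2$. We measure size by the number of flags. In general position this is a constant multiple of the number of hull facets or Delaunay simplices.

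\emph{We give a perturbation that is nearly optimal for every convex hull.} The tapered perturbation chooses a block of the grid with geometrically decreasing probabilities and then a uniform grid point in that block. The expected size of the hull is at most
\begin{equation}\label{for-ratio}
O\!\left(\log^{(d-1)/2}n\cdot\log^{d-2}\frac{\log n}{\delta}\right)
\end{equation}
times the size for the best perturbation (Theorem~\ref{theo-hull}).

\emph{We prove that this factor cannot be improved.} Let $n$ be large and $\exp(-n^{1/(3d)})\le\delta\le\log^{-2}n$. Then every policy whose shifts do not depend on the input loses a factor of order~(\ref{for-ratio}) against the best perturbation of some input (Theorem~\ref{theo-lower}). The shifts may be deterministic or arbitrarily correlated.

\emph{We obtain a similar guarantee for Delaunay triangulations.} The expected size is $O(n)$ plus the best size times a factor that is polylogarithmic in $n/\delta$ (Theorem~\ref{theo-del}). We do not claim that the exponents in this factor are optimal.

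\emph{We show that the uniform distribution is unsuitable.} The implementation proposed in~\cite{O12} draws the perturbed input uniformly from the grid points of a box. For all $\delta\le1/n$ and sufficiently fine grids, this can increase the size of a hull from $O(1)$ to $\Omega(n^{\lfloor(d-1)/2\rfloor/3})$ (Theorem~\ref{theo-uniform}). The Delaunay triangulation of the same input grows from $O(n^{1/3})$ to at least this size, which is superlinear for $d\ge9$.

\emph{We keep logarithmic precision.} For a fixed set of integer polynomial predicates and inputs on the grid, $O(\log(n/\delta))$ bits still suffice (Corollary~\ref{cor-precision}).

Several ingredients are known. Counting faces by covering caps goes back to B\'ar\'any and Larman~\cite{BL88}, and our collectors are a variant of those in~\cite{DGGT16}. The number of flags governs random polytopes inside a polytope~\cite{BB93}. The closest geometric precedent is the theorem of Vernicos and Walsh~\cite{VW18} that Hilbert balls in a polytope have volume at most the number of flags times a polynomial in the radius. Like them, we decompose along flags. The stability of Laplace and staircase noise under shifts is familiar from differential privacy~\cite{DMNS06,GV16}, and log-Lipschitz noise is used in smoothed analysis~\cite{DH18}. Apart from textbook results, the size bounds use one external theorem, a covering theorem of Arya, da Fonseca and Mount~\cite{AFM24}.

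\subsection{Content}

Section~\ref{sec-policy} defines the tapered perturbation, and Section~\ref{sec-quant} defines the quantities that we count. The analysis has two independent components. The \emph{method of collectors} in Section~\ref{sec-collect} handles a family of halfspaces or balls that is parametrized by a simplex. The \emph{decomposition along flags} in Section~\ref{sec-flags} bounds the number of such families. We combine them for convex hulls in Section~\ref{sec-hull} and for Delaunay triangulations in Section~\ref{sec-del}. Section~\ref{sec-lower} contains the lower bounds, and Section~\ref{sec-impl} the consequences for implementations.

\section{The Tapered Perturbation}\label{sec-policy}

We define the perturbation in Section~\ref{sec-def-policy} and derive its main property in Section~\ref{sec-growth}. Unless stated otherwise, hidden constants depend only on $d$. We write $\log$ for the binary logarithm and $|\cdot|$ for the Euclidean norm.

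\subsection{Perturbation Policies}\label{sec-def-policy}

An \emph{input} is a sequence $P=(p_1,\ldots,p_n)$ of $n\ge2$ points in $[-1,1]^d$. Repetitions are allowed. Let $0<\delta\le1/2$. A \emph{$\delta$-perturbation} of $P$ is a sequence $(z_1,\ldots,z_n)$ with $\|z_i-p_i\|_\infty\le\delta$ for all $i$.

\begin{definition}[oblivious policy]
An \emph{oblivious policy} is a probability distribution of shifts $\xi_1,\ldots,\xi_n\in[-\delta,\delta]^d$ that may depend on $n$ and $\delta$, but not on $P$. The \emph{perturbed input} is $Y=(y_1,\ldots,y_n)$ with $y_i:=p_i+\xi_i$.
\end{definition}

\begin{definition}[tapered policy]\label{def-taper}
Let $\rho:=\lceil\log(4dn)\rceil$. Let the \emph{block length} $\sigma$ be the largest power of two with $\sigma\le\delta/\rho$, and let the \emph{grid unit} $\tau$ be any power of two with $\tau\le\sigma/n$. In the \emph{tapered policy}, the $dn$ coordinates of the shifts are independent, and each has the form $\sigma j+v$. Here $j\in\{-\rho+1,\ldots,\rho-1\}$ has probability proportional to $2^{-|j|}$, and $v$ is independent of $j$ and uniform on $\{0,\tau,\ldots,\sigma-\tau\}$.
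\end{definition}

We put $\beta:=\log(1/\sigma)$. Then
\[
\rho\le\delta/\sigma<2\rho,\qquad \rho=\Theta(\log n),\qquad
\beta=\Theta\!\left(\log\frac{\log n}{\delta}\right).
\]
Outside Section~\ref{sec-lower}, $Y$ is always produced by the tapered policy. We denote by $U$ the finite set of all possible positions of perturbed points. The \emph{mass} of a set $S\subset\R^d$ is
\[
\mu(S):=\sum_{i=1}^n\Pr[y_i\in S].
\]

\subsection{The Growth Property}\label{sec-growth}

It is convenient to compare with the \emph{free} perturbation, in which every $j\in\Z$ has probability $2^{-|j|}/3$. A free shift takes the value $x\in\tau\Z^d$ with probability
\[
w(x):=\prod_{k=1}^d\frac{\tau}{3\sigma}\,2^{-|\lfloor x_k/\sigma\rfloor|}.
\]
This formula defines $w$ on all of $\R^d$, and
\begin{equation}\label{for-shift}
w(x+v)\le2^{dq}\,w(x)\qquad\text{if $\|v\|_\infty\le q\sigma$, $q\in\N$.}
\end{equation}
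In the free perturbation, $\Pr[|j|\ge\rho]=\frac43\,2^{-\rho}\le1/(3dn)$. Hence the tapered perturbation is the free one conditioned on an event of probability at least $2/3$. If $\nu$ denotes the mass for the free perturbation, we obtain
\begin{equation}\label{for-free}
\mu(S)\le\tfrac32\,\nu(S)\qquad\text{and}\qquad\nu(S)\le\mu(S)+\tfrac13 .
\end{equation}
Let $S^+$ be the set of points within Euclidean distance $3\sqrt d\,\sigma$ of $S$.

\begin{lemma}[growth]\label{lem-growth}
There is a constant $\kappa\ge1$ such that $\mu(S^+)\le\kappa(\mu(S)+1)$ whenever $S$ is a closed halfspace or a closed ball of radius at least $\sqrt d\,\sigma$.
\end{lemma}
\begin{proof}
Let $y\in S^+$. Then $S$ contains a ball of radius $\sqrt d\,\sigma$ whose center is within distance $4\sqrt d\,\sigma$ of $y$. This ball contains a point of $y+\sigma\Z^d$. Therefore $S^+$ is covered by the $O(1)$ translates $S+v$ with $v\in\sigma\Z^d$ and $|v|\le5\sqrt d\,\sigma$. Each satisfies $\nu(S+v)=O(\nu(S))$ by Formula~(\ref{for-shift}). Now apply Formula~(\ref{for-free}).
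\qed
\end{proof}

\section{Fundamental Quantities}\label{sec-quant}

We define the size of an output in Section~\ref{sec-size}. In Section~\ref{sec-pairs} we reduce its estimation to a count of empty halfspaces and balls.

\subsection{Size and Competitive Ratio}\label{sec-size}

Let $X$ be a finite set or sequence of points whose affine hull has dimension $e$. A \emph{Delaunay cell} of $X$ is a non-empty set $\conv(X\cap\partial R)$, where $R$ is an open ball without points of $X$. These cells form a polytopal subdivision of $\conv X$, and every point of $X$ is a vertex of it.

\begin{definition}[size]
A \emph{flag} is a chain $F_0\subset\cdots\subset F_e$ with $\dim F_i=i$. We denote by $\Phi(X)$ the number of flags of faces of $\conv X$, and by $\Psi(X)$ the number of flags of Delaunay cells of $X$.
\end{definition}

Every face or cell belongs to a flag. If $X$ spans $\R^d$ and is in general position, $\Phi(X)$ is $d!$ times the number of facets and $\Psi(X)$ is $(d+1)!$ times the number of $d$-simplices.

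\begin{definition}[competitive ratio]
Let $\opt_\delta(P)$ be the minimum of $\Phi(Z)$ over all $\delta$-perturbations $Z$ of $P$. The \emph{competitive ratio} of an oblivious policy is the supremum of $\EE\,\Phi(Y)/\opt_\delta(P)$ over all inputs $P$ with $n$ points.
\end{definition}

\subsection{Empty Ranges}\label{sec-pairs}

A \emph{range} is an open halfspace or an open ball. It is \emph{empty} if it contains no point of $Y$. A \emph{hull pair} $(I,R)$ consists of an empty halfspace $R$ and a set $I$ of $d$ indices such that the points $y_i$, $i\in I$, are affinely independent and lie on $\partial R$. A \emph{Delaunay pair} is defined in the same way with an empty ball and $d+1$ indices.

\begin{lemma}\label{lem-pairs}
$\EE\,\Phi(Y)$ is at most $d!$ times the expected number of hull pairs, plus $O(1)$. Likewise, $\EE\,\Psi(Y)$ is at most $(d+1)!$ times the expected number of Delaunay pairs, plus $O(1)$.
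\end{lemma}
\begin{proof}
For each flag, choose a vertex of $F_i$ outside $F_{i-1}$ for every $i$. These points are affinely independent, and their sequence determines the flag. In particular, $\Phi(Y),\Psi(Y)\le n^{d+1}$. If $Y$ spans $\R^d$, a Delaunay flag gives an ordered Delaunay pair. In the same case, the first $d$ points of a hull flag already determine it and give an ordered hull pair.

If $Y$ does not span $\R^d$, all but at most $d$ of the points $y_i$ lie in a proper flat spanned by their predecessors. A perturbed point lies in a given hyperplane with probability at most $\tau/\sigma\le1/n$. For $n>d$ this case therefore has probability at most $(n+1)^dn^{-(n-d)}$. It contributes $O(1)$ to both expectations, as it trivially does for $n\le d$.
\qed
\end{proof}

\section{The Method of Collectors}\label{sec-collect}

A range of large mass is unlikely to be empty. It is thus enough to cover the ranges of small mass by few sets of small mass. We make this precise in Section~\ref{sec-count} and construct the sets in Section~\ref{sec-construct}.

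\subsection{Counting with Collectors}\label{sec-count}

\begin{definition}[collectors]
A fixed family $\RR$ of ranges \emph{has $N$ collectors} if for every $\lambda\ge1$ there are at most $N$ sets of mass $O(\lambda)$ with the following property: for every $R\in\RR$ with $\mu(R)\le\lambda$, one of the sets contains $U\cap\overline R$.
\end{definition}

\begin{lemma}\label{lem-count}
If $\RR$ has $N$ collectors, the expected number of hull or Delaunay pairs $(I,R)$ with $R\in\RR$ is $O(N)$.
\end{lemma}
\begin{proof}
Let $k\in\{d,d+1\}$ be the size of $I$. The \emph{level} of $R$ is the least integer $j\ge0$ with $\mu(R)\le2^j$. The points of a pair of level $j$ lie in one collector $S$ for $\lambda=2^j$. By independence, the expected number of $k$-sets $I$ whose points lie in $S$ is at most $\mu(S)^k=O(2^{jk})$.

Fix the points indexed by $I$. They determine at most two ranges $R$. The other points avoid $R$ with probability at most $\exp(k-\mu(R))$. At level $j$ this probability is at most $\exp(k-2^{j-1})$, which is trivially true for $j=0$. The expectation is therefore
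\[
O\Big(N\sum_{j\ge0}2^{jk}\exp(-2^{j-1})\Big)=O(N).
\]
\qed
\end{proof}

\subsection{Collectors for a Simplex of Ranges}\label{sec-construct}

We use the following theorem of Arya, da Fonseca and Mount~\cite{AFM24} in a fixed dimension $m$.
\begin{quote}
Let $G\subset\R^m$ be a convex body with centroid $0$, and let $0<\varepsilon\le1$. Then $G$ is covered by $O(\varepsilon^{-(m-1)/2})$ centrally symmetric convex bodies, each of which lies in $(1+\varepsilon)G$ even after expansion by the factor $2$ about its center.
\end{quote}

\begin{lemma}\label{lem-cover}
Let $0<\varepsilon\le1$. A convex body $G\subset\R^m$ of diameter $O(1)$ is covered by $O(\varepsilon^{-(m-1)/2})$ parallelotopes that lie within distance $\varepsilon$ of $G$.
\end{lemma}
\begin{proof}
Apply the quoted theorem with a small constant multiple of $\varepsilon$. Let $W$ be one of the bodies, translated so that its center is $0$. By John's theorem there is a centered parallelotope $\Pi$ with $2\Pi\subset W\subset2m\Pi$. Tile the space by translates of $\Pi$. Only $O(1)$ tiles meet $W$, and they lie in $W+2\Pi\subset2W$.
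\qed
\end{proof}

The next theorem is the source of both exponents in Formula~(\ref{for-ratio}). We write $\Sigma:=\{a\in\R_{\ge0}^m:\sum_ja_j=1\}$.

\begin{theorem}[simplex of ranges]\label{theo-simplex}
Let $3\le m\le d+1$, $M\ge2$ and $h\ge1$. Let $\ell_1,\ldots,\ell_m:\R^d\to\R$ be continuous, with $0\le\ell_j\le M$ on $U$. Put $\ell_a:=\sum_ja_j\ell_j$, and assume
\begin{equation}\label{for-double}
\mu(\{\ell_a\le t+1\})\le\kappa\big(\mu(\{\ell_a\le t\})+1\big)
\qquad\text{for all $a\in\Sigma$, $t\in\R$.}
\end{equation}
Then the family of all ranges of the form $\{\ell_a<t\}$ with $a\in\Sigma$ and $t\le h$ has
\[
O\big(h^{(m-1)/2}\log^{m-2}M\big)
\]
collectors.
\end{theorem}
\begin{proof}
We fix $\lambda\ge1$ and proceed in six steps. Let $D:=m-1\ge2$.

Step~1 (normalize). If $\{\ell_a<t\}$ has mass at most $\lambda$, then $\{\ell_a\le t\}$ has mass at most $2\kappa\lambda$ by Formula~(\ref{for-double}). At the cost of a factor $m$ we may assume that $a_m$ is the largest coordinate of $a$. We divide the inequality by $a_m\ge1/m$. For $x\in\R_{\ge0}^D$ and $t\in\R$ define
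\[
\CAP(x,t):=\Big\{y\in U:\ \sum_{j=1}^Dx_j\ell_j(y)+\ell_m(y)\le t\Big\},
\]
and let
\[
A:=\{(x,t):\ x\in\R_{\ge0}^D,\ t\le mh,\ \mu(\CAP(x,t))\le2\kappa\lambda\}.
\]
We have to place every $\CAP(x,t)$ with $(x,t)\in A$ and $x\in[0,1]^D$ in a collector. Caps have three properties.
\begin{enumerate}
\item[(a)] A cap shrinks if a coordinate of $x$ increases or $t$ decreases. It is empty for $t<0$.
\item[(b)] If $(x,t)$ is a convex combination of points $(x^i,t^i)$, then $\CAP(x,t)\subset\bigcup_i\CAP(x^i,t^i)$.
\item[(c)] $\mu(\CAP(x,t+1))\le\kappa(\mu(\CAP(x,t))+1)$.
\end{enumerate}
Property~(a) holds because $\ell_j\ge0$ on $U$, and (b) holds because the defining inequality is affine in $(x,t)$. Property~(c) follows from Formula~(\ref{for-double}) after division by $1+\sum_jx_j\ge1$.

Step~2 (define a concave threshold). Let
\[
\varphi(x):=\sup\{t:(x,t)\in\conv A\}.
\]
By (a), the set $A$ contains all $(x,t)$ with $t<0$ and is closed under addition of vectors in $\R_{\ge0}^D\times\R_{\le0}$. The same is true of $\conv A$. Hence $\varphi:\R_{\ge0}^D\to[0,mh]$ is concave and non-decreasing in every coordinate. The point $(x,\varphi(x)-1)$ is a convex combination of $D+2$ points of $A$. By (b) and four applications of (c),
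\begin{equation}\label{for-light}
\mu\big(\CAP(x,\varphi(x)+3)\big)=O(\lambda)\qquad\text{for all $x\in\R_{\ge0}^D$.}
\end{equation}

Step~3 (subdivide the parameters). Let $J:=\lceil\log(DM)\rceil$. Given $(x,t)\in A$ with $x\in[0,1]^D$, put $x'_j:=\max\{x_j,2^{-J}\}$. Then $t\le\varphi(x')$ and $\sum_j(x'_j-x_j)\ell_j\le1$ on $U$. Thus $\CAP(x,t)\subset\CAP(x',\varphi(x')+1)$. It remains to collect the caps
\[
C(x):=\CAP(x,\varphi(x)+1),\qquad x\in[2^{-J},1]^D.
\]
This cube is covered by the boxes $Q(b):=\prod_j[b_j,2b_j]$ with $b\in\{2^{-J},\ldots,2^{-1}\}^D$. We arrange the corners $b$ in \emph{diagonals}, that is, in maximal sequences $b,2b,4b,\ldots$ The first corner of a diagonal has a coordinate $2^{-J}$. So there are at most $DJ^{D-1}$ diagonals. Define
\[
V(b):=\varphi(4b)-\varphi(b/4)\ge0 .
\]
Along one diagonal the sum telescopes, and we get
\begin{equation}\label{for-tele}
\sum_bV(b)\le4mh .
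\end{equation}

Step~4 (boxes with $V(b)\le1$). On each diagonal, group these corners by the integer $\lfloor\varphi(b)\rfloor$. There are at most $mh+1$ groups. Let $b^*$ be the first corner in the group of $b$. For $x\in Q(b)$ we have $x\ge b^*$ coordinatewise and
\[
\varphi(x)\le\varphi(b)+1\le\varphi(b^*)+2 .
\]
Therefore $C(x)\subset\CAP(b^*,\varphi(b^*)+3)$. By Formula~(\ref{for-light}), this one cap is a collector for the whole group.

Step~5 (boxes with $V:=V(b)>1$). Rescale $\varphi$ to
\[
\psi(v):=\frac{\varphi(b_1v_1,\ldots,b_Dv_D)-\varphi(b/4)}{V},\qquad v\in[\tfrac14,4]^D .
\]
This function is concave and non-decreasing, with values in $[0,1]$. On $[\frac12,4]^D$, its slopes in the coordinate directions therefore lie in $[0,4]$. Apply Lemma~\ref{lem-cover} to
\[
G:=\{(v,s):v\in[1,2]^D,\ -1\le s\le\psi(v)\},\qquad
\varepsilon:=\frac1{(4D+1)V}.
\]
We obtain $O(V^{D/2})$ parallelotopes. Each of their vertices $(v',s')$ is within distance $\varepsilon$ of $G$. Hence $v'\in[\frac12,4]^D$ and
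\[
s'\le\psi(v')+(4D+1)\varepsilon=\psi(v')+1/V .
\]
Now undo the rescaling. The parallelotopes cover the graph of $\varphi$ over $Q(b)$, and their vertices $(x',t')$ satisfy $x'\ge0$ and $t'\le\varphi(x')+1$. For each parallelotope, take the union of $\CAP(x',t'+1)$ over its $2^m$ vertices. This union has mass $O(\lambda)$ by Formula~(\ref{for-light}). By (b), it contains $C(x)$ whenever $(x,\varphi(x))$ lies in the parallelotope.

Step~6 (count). Since $D/2\ge1$, Formula~(\ref{for-tele}) gives $\sum_bV(b)^{D/2}\le(4mh)^{D/2}$ on each diagonal. Steps~4 and~5 thus use $O(h^{D/2})$ collectors per diagonal, and $O(h^{D/2}J^{D-1})$ in total.
\qed
\end{proof}

\section{The Decomposition along Flags}\label{sec-flags}

We now describe the halfspaces and balls that touch a competing point set $Z$. The aim is to arrange them in families to which Theorem~\ref{theo-simplex} applies, with $O(1)$ families per flag of $Z$.

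\begin{definition}[support triple]
Let $Z\subset\R^d$ be a finite set and let $\alpha_0\ge0$. We call $(z,\alpha,u)$ a \emph{support triple} if $z\in Z$, $0\le\alpha\le\alpha_0$, $\|u\|_1=1$, and
\[
g_{z,\alpha,u}(x):=\alpha|x-z|^2-\langle u,x-z\rangle
\]
is non-negative on $Z$. An \emph{$m$-patch} is a set of support triples of the form $\{z\}\times\conv\{(\alpha_1,u_1),\ldots,(\alpha_m,u_m)\}$.
\end{definition}

For fixed $z$, the function $g_{z,\alpha,u}$ depends linearly on $(\alpha,u)$. The functions of an $m$-patch are therefore the convex combinations of $m$ of them.

\begin{lemma}[patches]\label{lem-patch}
\begin{enumerate}
\item[(i)] If $\alpha_0=0$ and $Z$ is the vertex set of a polytope, the support triples are covered by $O(\Phi(Z))$ many $d$-patches.
\item[(ii)] For any $Z$ and $\alpha_0$, they are covered by $O(\Psi(Z))$ many $(d+1)$-patches.
\end{enumerate}
\end{lemma}
\begin{proof}
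Part~1 (two cones). In case~(i), let $K$ be the cone generated by the vectors $(1,z)$, $z\in Z$. Its face lattice has $\Phi(Z)$ maximal chains.

In case~(ii), let $K$ be generated by the vectors $(1,z,|z|^2)$ and the vertical vector $(0,0,1)$. The non-zero faces without the vertical vector correspond to the Delaunay cells. The faces with it correspond to the faces of $\conv Z$, including the empty one. Let $e:=\dim\aff Z$. For some $-1\le j\le e$, a maximal chain consists of cells $F_0\subset\cdots\subset F_j$ followed by hull faces $G_j\subset\cdots\subset G_e$. Here indices denote dimensions and $F_j\subset G_j$. The cells in $G_i$ subdivide $G_i$. So we can continue the chain of cells to a Delaunay flag with $F_i\subset G_i$ for all $i\ge j$. This flag and $j$ determine the chain, because $G_i=\conv Z\cap\aff F_i$. Thus there are at most $(d+2)\Psi(Z)$ maximal chains.

Part~2 (dualize). The dual cone $K^*$ consists of the functions that are non-negative on $Z$ and are affine in case~(i), or have the form $\alpha|x|^2$ plus an affine function, with $\alpha\ge0$, in case~(ii). Its face lattice is that of $K$, reversed. Each $z\in Z$ gives an extreme ray of $K$. Hence the functions that vanish at $z$ form a facet $K_z^*$, and different points give different facets.

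Choose a point in the relative interior of every face of $K^*$. By barycentric subdivision, $K_z^*$ is a union of cones, one for each maximal chain of its faces. Such a cone is generated by the chosen points of the chain and the lineality space of $K^*$, so it has $O(1)$ generators. The total number of these cones over all $z$ is at most the number of chains counted in Part~1.

Part~3 (normalize). Use $(\alpha,u)$ as linear coordinates on $K_z^*$. Intersect each cone with the condition $\alpha\le\alpha_0$ and the condition that $u$ lies in a given one of the $2^d$ facets of the $\ell_1$-unit ball. The result is a polytope of support triples with $O(1)$ vertices. Its dimension is at most $d-1$ in case~(i) and at most $d$ in case~(ii). By Carath\'eodory's theorem it is a union of $O(1)$ patches of the required kind.
\qed
\end{proof}

\section{The Analysis of Convex Hulls}\label{sec-hull}

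We can now compare the perturbed hull with any nearby polytope. From here on, Hausdorff distances refer to the maximum norm.

\begin{theorem}[convex hull]\label{theo-hull}
Let $d\ge3$ be fixed, let $P$ consist of $n\ge2$ points in $[-1,1]^d$, and let $Y$ be its tapered perturbation with parameter $\delta\le1/2$. Let $Z$ be a finite set such that $\conv Z$ and $\conv P$ have Hausdorff distance at most $\delta$. Then
\[
\EE\,\Phi(Y)=O\big(\Phi(Z)\cdot\rho^{(d-1)/2}\beta^{d-2}\big).
\]
In particular, Formula~(\ref{for-ratio}) bounds the competitive ratio of the tapered policy.
\end{theorem}
\begin{proof}
We may assume that $Z$ is the vertex set of its hull. Put $\alpha_0:=0$. To a support triple $(z,0,u)$ we assign the function
\[
\ell(x):=\frac{\langle u,z-x\rangle+2\delta}{\sigma}.
\]
The point $z$ maximizes $\langle u,\cdot\rangle$ on $Z$. Since $\|u\|_1=1$, the maximum on $P$ differs from $\langle u,z\rangle$ by at most $\delta$. For every outcome, the maximum on $Y$ differs from $\langle u,z\rangle$ by at most $2\delta$.

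This has two consequences. First, $0\le\ell\le6/\sigma$ on $U$. Second, the halfspace of a hull pair has the form $\{\ell<t\}$ for some support triple and some $t\le4\delta/\sigma\le8\rho$.

As $|u|\ge1/\sqrt d$, we also have $\{\ell\le t+1\}\subset\{\ell\le t\}^+$ for every $t$. Lemma~\ref{lem-growth} therefore gives Formula~(\ref{for-double}).

Apply Theorem~\ref{theo-simplex} to each of the $O(\Phi(Z))$ patches of Lemma~\ref{lem-patch}(i), with $m=d$, $h=8\rho$ and $M=6/\sigma$. By Lemma~\ref{lem-count}, each patch contributes $O(\rho^{(d-1)/2}\beta^{d-2})$ hull pairs in expectation. Lemma~\ref{lem-pairs} finishes the proof.
\qed
\end{proof}

\begin{example}
Let $\conv P$ be a cube in $\R^3$ and let $\delta=n^{-c}$ for a constant $c\ge1$. The expected number of faces of $\conv Y$ is $O(\log^2n)$, however the points are placed on the facets, on the edges or in the interior.
\hfill$\bigcirc$
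\end{example}

\section{The Analysis of Delaunay Triangulations}\label{sec-del}

Lifting to the paraboloid does not reduce this case to Theorem~\ref{theo-hull}, because the lifted points move only within a hypersurface. We apply the method of collectors to the balls themselves.

\begin{theorem}[Delaunay triangulation]\label{theo-del}
Let $d$, $P$, $\delta$ and $Y$ be as in Theorem~\ref{theo-hull}. Let $Z$ be a finite set whose Hausdorff distance from the point set $P$ is at most $\delta$. Then
\[
\EE\,\Psi(Y)=O\big(n+\Psi(Z)\cdot(\rho^d+\rho^{d/2}\beta^{d-1})\big).
\]
In particular, this holds for $Z=P$ and for every $\delta$-perturbation $Z$ of $P$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem-pairs} it suffices to count Delaunay pairs. Put $\Delta:=2\sqrt d\,\delta$. Every point of $U$ is within Euclidean distance $\Delta$ of $Z$. For every outcome, every point of $Z$ is within distance $\Delta$ of $Y$. Let the ball $R$ of a pair have center $c$ and radius $r$, and let $r_0:=\dist(c,Z)$. Since $r=\dist(c,Y)$, we have $|r-r_0|\le\Delta$. We distinguish three kinds of balls.

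Part~1 (large balls: $r_0\ge8d\Delta$). Put $\alpha_0:=1/(16d\Delta)$. To a support triple with function $g$ we assign $\ell:=(g+\Delta)/\sigma$. We check the hypotheses of Theorem~\ref{theo-simplex} by means of the identity
\begin{equation}\label{for-grad}
|\nabla g(x)|^2=|u|^2+4\alpha\,g(x),\qquad\text{where }1/d\le|u|^2\le1 .
\end{equation}

Suppose that $y\in U$ and $g(y)<0$. On the segment from $y$ to a nearest point of $Z$ there is a zero $x$ of $g$. It satisfies $|x-y|\le\Delta$ and $|\nabla g(x)|\le1$. Since $g$ is convex, $g(y)\ge-\Delta$. Hence $\ell\ge0$ on $U$. Moreover, $\ell=O((\alpha_0+1)/\sigma)=O(\sigma^{-2})$ on $U$.

Next we check Formula~(\ref{for-double}). For $t<-1$ its left side is zero. Otherwise $S:=\{\ell\le t\}$ equals $\{g\le s\}$ for some $s\ge-2\Delta$, and
\[
|u|^2+4\alpha s\ge\frac1d-8\alpha_0\Delta=\frac1{2d}.
\]
So $S$ is a halfspace or a ball of radius at least $1/(2\alpha_0\sqrt{2d})\ge\sqrt d\,\sigma$. On its boundary, $|\nabla g|\ge1/\sqrt{2d}$ by Formula~(\ref{for-grad}). By convexity, $\{g\le s+\sigma\}$ lies within distance $\sqrt{2d}\,\sigma$ of $S$, and thus in $S^+$. Lemma~\ref{lem-growth} applies.

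Finally, let $R$ be the large ball of a pair, and let $z\in Z$ be nearest to $c$. Choose $\alpha>0$ such that $u:=2\alpha(c-z)$ has $\|u\|_1=1$. Then $2\alpha r_0=|u|\le1$, so $\alpha\le\alpha_0$. We have
\[
g_{z,\alpha,u}(x)=\alpha\,(|x-c|^2-r_0^2),
\]
which is non-negative on $Z$. Thus $(z,\alpha,u)$ is a support triple, and $R=\{g<s\}$ with
\[
s=\alpha(r^2-r_0^2)\le2\alpha r_0\Delta+\alpha\Delta^2\le2\Delta .
\]
Hence $R=\{\ell<t\}$ with $t\le3\Delta/\sigma=O(\rho)$.

Apply Theorem~\ref{theo-simplex} with $m=d+1$ to the patches of Lemma~\ref{lem-patch}(ii). By Lemma~\ref{lem-count}, large balls contribute $O(\Psi(Z)\rho^{d/2}\beta^{d-1})$ pairs in expectation.

Part~2 (medium balls: $r_0<8d\Delta$ and $r\ge3\sqrt d\,\sigma$). Since $U$ is finite, only finitely many such balls can occur. Assign to each of them a point $c'\in\sigma\Z^d$ nearest to its center. Because $\dist(c',Z)=O(\rho\sigma)$, there are $O(|Z|\rho^d)$ possible points $c'$.

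Let $B$ be the closed ball about $c'$ of radius $r-\sqrt d\,\sigma$. Then $B\subset R$ and $\overline R\subset B^+$. For given $c'$ and $\lambda$, take the largest $B$ that arises from a ball $R$ with $\mu(R)\le\lambda$. Then $B^+$ contains the closures of all these balls $R$, and it has mass $O(\lambda)$ by Lemma~\ref{lem-growth}. So one collector per point $c'$ suffices. As $|Z|\le\Psi(Z)$, medium balls contribute $O(\Psi(Z)\rho^d)$.

Part~3 (small balls: $r<3\sqrt d\,\sigma$). At the cost of a factor $3/2$ we may use the free perturbation. The \emph{class} of a ball is the least integer $j\ge0$ with $r<2^j\tau$. Only classes with $2^j\tau=O(\sigma)$ occur. Fix an index $i$, condition on $y_i=x$, and put
\[
f:=\sum_{k=1}^nw(x-p_k)\le n(\tau/\sigma)^d\le1,\qquad f_j:=2^{jd}f .
\]
By Formula~(\ref{for-shift}), each function $w(\cdot-p_k)$ varies by at most a constant factor within distance $O(\sigma)$ of $x$.

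The other points of a pair of class $j$ that contains $i$ lie within distance $2^{j+1}\tau$ of $x$. This neighborhood contains $O(2^{jd})$ points of each translate of $\tau\Z^d$. Its $\nu$-mass is thus $O(f_j)$, and the expected number of choices for the other $d$ indices is $O(f_j^d)$.

Conversely, for all $j$ above a constant, an open ball of class $j$ contains $\Omega(2^{jd})$ points of each translate of $\tau\Z^d$. Since $f\le1$, every ball of class $j\ge0$ through $x$ has $\nu$-mass at least $c_0f_j-O(1)$, for a constant $c_0>0$. Given its $d+1$ defining points, it is empty with probability $O(\exp(-c_0f_j))$.

The numbers $f_j$ grow geometrically, so $\sum_jf_j^d\exp(-c_0f_j)=O(1)$ independently of $f$. Summing over $i$, we see that small balls contribute $O(n)$.
\qed
\end{proof}

\section{Lower Bounds}\label{sec-lower}

In Section~\ref{sec-lower-all} we show that no oblivious policy improves on Theorem~\ref{theo-hull} over a wide range of $\delta$. In Section~\ref{sec-lower-uni} we show that the uniform policy is worse by a polynomial factor.

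\subsection{Arbitrary Oblivious Policies}\label{sec-lower-all}

We place clusters of coincident points on a slightly curved surface above a facet of a box. For most cluster sizes, the largest upward shift in a cluster is predictable enough that each cluster produces a vertex with constant probability.

\begin{theorem}[oblivious policies]\label{theo-lower}
Let $d\ge3$ be fixed, let $n$ be sufficiently large, and let $\exp(-n^{1/(3d)})\le\delta\le\log^{-2}n$. For every oblivious policy there is an input $P$ of $n$ points with $\opt_\delta(P)=O(1)$ for which the expected number of vertices of $\conv Y$ is
\[
\Omega\big(\log^{(d-1)/2}n\cdot\log^{d-2}(1/\delta)\big).
\]
\end{theorem}
\begin{proof}
Let $\Gamma\ge3$ be an integer constant that we choose in Step~4. Put
\[
D:=d-1,\quad\Lambda:=\lfloor\tfrac12\log n\rfloor,\quad\omega:=\frac{4\delta}{\Lambda},\quad
T:=\tfrac13\ln\frac1\delta,\quad\varepsilon:=\sqrt{\frac{384D\Gamma}{\Lambda}} .
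\]
For large $n$ we have $\varepsilon\le1$ and $T\ge4$.

Step~1 (define a random input). Let
\[
\KK:=\Big\{k\in\Z^D:\ \varepsilon\|k\|_\infty\le T/2,\ \ 0\le\varepsilon\sum_jk_j\le1\Big\}.
\]
Then $|\KK|=\Theta(T^{D-1}\varepsilon^{-D})$, which is the order claimed in the theorem. For $k\in\KK$ define the \emph{site} $a^k:=(x^k,\delta H_k/4)\in\R^D\times\R$ by
\[
x^k_j:=\exp(\varepsilon k_j-T)\in[\delta^{1/2},\delta^{1/6}],\qquad
H_k:=\exp\Big(\frac{\varepsilon}{2D}\sum_jk_j\Big)\in[1,2].
\]
Choose $s$ uniformly from $\{1,\ldots,\Lambda\}$. The input consists of $2^s$ copies of every site, the $2^d$ corners of the box $[0,1]^D\times[-1,0]$, and enough copies of the center of this box to reach $n$ points. This is possible because $2^s\le\sqrt n$ and $T^{D-1}\le n^{1/3}$. We list the points in uniformly random order.

If we raise the upper corners by $\delta$, the hull becomes a box. So $\opt_\delta(P)=O(1)$ for each of these inputs. We show that the expected number of vertices is at least $|\KK|/4$ for every \emph{fixed} sequence of shifts. Averaging over the policy then yields one input with the required property, as in Yao's principle.

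Step~2 (separate the sites). For $k\in\KK$ consider the affine function
\[
f_k(x):=x_d-\frac{\delta H_k}4\Big(\frac12+\frac1{2D}\sum_{j=1}^D\frac{x_j}{x^k_j}\Big).
\]
It vanishes at $a^k$. It is at most $-\delta/8=-\Lambda\omega/32$ at the corners and at most $-1/2$ at the center. We claim that
\begin{equation}\label{for-gap}
f_k(a^l)\le-\Gamma\omega\,\|l-k\|_\infty\qquad\text{for all $l\in\KK$.}
\end{equation}
Let $l\ne k$. Let the random variable $W$ be $0$ with probability $1/2$, and $\varepsilon(l_j-k_j)$ with probability $1/(2D)$ for each $j$. Put $W':=W-\EE W$. Since $H_k\,e^{\EE W}=H_l$, we have
\[
-f_k(a^l)=\frac{\delta H_k}4\big(\EE e^W-e^{\EE W}\big)=\frac{\delta H_l}4\,\EE\big[e^{W'}-1-W'\big].
\]
With probability at least $1/(2D)$, we have $|W'|\ge\varepsilon\|l-k\|_\infty/2$. For every real $v$, $e^v-1-v\ge\frac13\min\{|v|,v^2\}$. Therefore
\[
-f_k(a^l)\ge\frac\delta4\cdot\frac1{2D}\cdot\frac13\cdot\frac{\varepsilon^2\|l-k\|_\infty}4=\Gamma\omega\,\|l-k\|_\infty ,
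\]
as claimed.

Call the last coordinate $\zeta$ of a shift $\xi$ its \emph{height}. As $x_j^k\ge\delta^{1/2}$, the other coordinates change $f_k$ by at most $\delta^{3/2}/4\le\omega$. Hence
\begin{equation}\label{for-height}
|f_k(p+\xi)-f_k(p)-\zeta|\le\omega .
\end{equation}

Step~3 (find good cluster sizes). Fix the $n$ shifts. For every integer $s\ge1$, let $q_s$ be the $\lceil n2^{-s}\rceil$-th largest height. At least a fraction $2^{-s}$ of the heights are $\ge q_s$, and less than that fraction are $>q_s$. The sequence $(q_s)$ is non-decreasing and stays in $[-\delta,\delta]$. Call $s$ \emph{good} if
\[
q_{s+j}\le q_s+j\omega\qquad\text{for all $j\ge0$.}
\]
We bound the number of bad indices by the rising sun argument. Take the first bad $s$, choose a violating $j$, and cover the indices in $[s,s+j)$. Continue with the first bad index that is not yet covered. The intervals are disjoint, and $q$ rises by more than $j\omega$ across an interval of length $j$. So there are at most $2\delta/\omega=\Lambda/2$ bad indices. The random $s$ of Step~1 is therefore good with probability at least $1/2$.

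Step~4 (count vertices). Fix a good $s$ and some $k\in\KK$. With probability at least $1-(1-2^{-s})^{2^s}\ge1-1/e$, some copy of $a^k$ receives a height of at least $q_s$. By Formula~(\ref{for-height}), $f_k$ is then at least $q_s-\omega$ at this perturbed copy.

Now let $p$ be an input point with $f_k(p)\le-(j+3)\omega$ for an integer $j\ge0$. It reaches the value $q_s-\omega$ only if its height is at least $q_s+(j+1)\omega>q_{s+j}$. This has probability less than $2^{-s-j}$. By Formula~(\ref{for-gap}), the probability that some copy of another site reaches this value is at most
\[
\sum_{l\in\Z^D\setminus\{k\}}2^{\,3-\Gamma\|l-k\|_\infty}.
\]
We choose $\Gamma$ such that this sum is at most $1/20$. For large $n$, the corners contribute at most $2^{d+3-\lfloor\Lambda/32\rfloor}\le1/20$, and the center cannot reach the value at all.

Thus, with probability at least $1-1/e-1/10>1/2$, only copies of $a^k$ maximize $f_k$ on $Y$. In that case $\conv Y$ has a vertex that arises from $a^k$ and from no other site. Summing over $k$ and using Step~3, we obtain at least $|\KK|/4$ vertices in expectation.
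\qed
\end{proof}

For $\delta\le\log^{-2}n$ we have $\beta=\Theta(\log(1/\delta))$. So the two bounds agree.

\begin{corollary}[optimal ratio]
For fixed $d\ge3$, sufficiently large $n$ and $\exp(-n^{1/(3d)})\le\delta\le\log^{-2}n$, the best competitive ratio of an oblivious policy for convex hulls is
\[
\Theta\big(\log^{(d-1)/2}n\cdot\log^{d-2}(1/\delta)\big).
\]
The tapered policy attains this order.
\end{corollary}

\subsection{The Uniform Policy}\label{sec-lower-uni}

In the \emph{uniform policy}, the shifts are independent and uniform on $[-\delta,\delta]^d$, or on the points of $\tau\Z^d$ in this box for some $\tau\le\delta/n$. The highest point of a large cluster then moves up by almost exactly $\delta$. This exposes structure that was hidden inside a facet.

\begin{theorem}[uniform policy]\label{theo-uniform}
Let $d\ge3$ be fixed and $k:=\lfloor(d-1)/2\rfloor$. For sufficiently large $n$ there is an input $P$ of $n$ points such that $\conv P$ is a box, $\Psi(P)=O(n^{1/3})$, and the following holds for every $\delta\le1/n$. Under the uniform policy, with probability at least $4/5$, the hull of $Y$ has $\Omega(n^{k/3})$ faces and $Y$ has $\Omega(n^{k/3})$ Delaunay cells.
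\end{theorem}
\begin{proof}
Step~1 (define the input). The \emph{anchors} are the $O(1)$ points of $2^{-d}\Z^d$ in the box $[-1,1]^{d-1}\times[-1,0]$. Let $m$ be a power of two. For $1\le i\le k$ and $s\in\{0,\frac1m,\ldots,\frac{m-1}m\}$, the \emph{site} $a_i(s)$ has the coordinates
\[
x_{2i-1}=s/2,\qquad x_{2i}=(1-s^2)/2,
\]
and all its other coordinates are zero. The sites with the same $i$ form an \emph{arc}. All arcs lie in the top facet of the box.

Let $\theta\in(0,1/(7d))$ be a small constant and $C$ a large constant, both chosen in Step~3, and put $\gamma:=\theta/(8m^2)$. The input consists of the anchors and at least $C/\gamma$ copies of every site. We take $m$ as large as $n$ permits, so that $m=\Theta(n^{1/3})$. For large $n$ we have $\delta<\gamma/2$.

Step~2 (size before the perturbation). The hull is the box. Sites on different arcs have distance more than $1/2$. A ball with two such sites on its boundary cuts the hyperplane $x_d=0$ in a ball of radius more than $1/4$. The latter contains a ball of radius $1/4$ that touches one of the sites. This small ball lies in the top facet and has an anchor in its relative interior. So the original ball contains an anchor.

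It follows that each Delaunay cell of $P$ is spanned by some anchors and at most one Delaunay cell of a single arc. An arc is a planar set of $m$ points and has $O(m)$ chains of Delaunay cells. Therefore $\Psi(P)=O(m)$.

Step~3 (a likely event). Choose $\theta$ so small that, with probability at least $9/10$, all anchors receive heights of at most $(1-7d\theta)\delta$. Call a site \emph{high} if one of its copies receives a height of at least $(1-\gamma)\delta$. Each copy does so with probability at least $\gamma/4$. Choose $C$ so that a site fails to be high with probability at most $1/(20k)$. By Markov's inequality, with probability at least $9/10$ every arc has at least $m/2$ high sites. We assume that both events occur.

Step~4 (exhibit the faces). Choose a high site $a_i(s_i)$ on every arc, and put
\[
u_i(x):=\frac{4s_ix_{2i-1}+2x_{2i}}{1+s_i^2}.
\]
Then $u_i(a_i(s))=1-(s-s_i)^2/(1+s_i^2)$. So $u_i$ equals $1$ at the chosen site, is at most $1-1/(2m^2)$ on the rest of arc $i$, and vanishes on the other arcs. For $\theta_1,\ldots,\theta_k\in[\theta/2,2\theta]$ let
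\[
f(x):=x_d/\delta+\sum_i\theta_iu_i(x).
\]
The coefficients of the sum have $\ell_1$-norm at most $6d\theta\le1$. Let $M_i$ be the maximum of $f$ over the perturbed copies of $a_i(s_i)$. It is continuous in $(\theta_1,\ldots,\theta_k)$, and
\[
1+\theta_i-\gamma-\delta\le M_i\le1+\theta_i+\delta .
\]
Thus $M_i<1+\theta$ if $\theta_i=\theta/2$, and $M_i>1+\theta$ if $\theta_i=2\theta$. By the Poincar\'e--Miranda theorem, there are parameters with $M_1=\cdots=M_k=1+\theta$. They satisfy $\theta_i\le\theta+\gamma+\delta$. At a perturbed copy of any other site of arc $i$ we get
\[
f\le1+\theta_i-\frac{\theta_i}{2m^2}+\delta\le1+\theta-\gamma+2\delta<1+\theta .
\]
At a perturbed anchor, $f\le1-7d\theta+6d\theta+\delta<1+\theta$.

So the face of $\conv Y$ that maximizes $f$ contains perturbed copies of all $k$ chosen sites, and no other points of $Y$. Different choices give different faces, and there are at least $(m/2)^k$ choices. Each face of the hull contains a Delaunay cell of the same dimension, and this cell determines the face.
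\qed
\end{proof}

\section{Consequences for Implementations}\label{sec-impl}

We finally check that the tapered policy fits into the usual loop of controlled perturbation. We treat the precision in Section~\ref{sec-precision}, the running time in Section~\ref{sec-time}, and object-preserving perturbations in Section~\ref{sec-object}.

\subsection{Precision}\label{sec-precision}

Consider an algorithm whose predicates are signs of polynomials from a fixed finite list of non-zero integer polynomials, evaluated at pairwise distinct coordinates of the input. Each evaluation is protected by a static guard as in~\cite{MOS11,O12}. With precision $L$ and a sufficient exponent range, such a guard accepts whenever the exact value exceeds $c\,2^{-L}$ in absolute value. In this subsection, $c$ and the hidden constants may depend on the list.

\begin{corollary}[precision]\label{cor-precision}
For such an algorithm there are a grid unit $\tau$ and a precision $L$, with $\log(1/\tau)$ and $L$ in $O(\log(n/\delta))$, that have the following property. For every input on the grid $\tau\Z^d$, a run on the tapered perturbation succeeds with probability at least $1/2$. If runs are repeated independently until one succeeds, the accepted input $Y$ satisfies the bounds of Theorems~\ref{theo-hull} and~\ref{theo-del}.
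\end{corollary}
\begin{proof}
Let $k\ge1$ bound the number of variables of a predicate. Condition on all block indices. The coordinates are then independent and uniform on sets of $\sigma/\tau$ values. By the Schwartz--Zippel lemma, each of the $O(n^k)$ possible evaluations is zero with probability $O(\tau/\sigma)$. We sum over all possible evaluations, because those that are actually performed depend on $Y$; compare~\cite{EHM20}. For a suitable $\tau=\Theta(\sigma/n^k)$, none is zero with probability at least $1/2$.

A non-zero value of an integer polynomial of degree $q$ on the grid is at least $\tau^q$ in absolute value. So all guards accept for some $L=O(\log(1/\tau))$. Conditioning on success at most doubles the expectation of a non-negative quantity.
\qed
\end{proof}

\subsection{Running Time}\label{sec-time}

For a sequence $X$ of $n$ points, let $\Phi_r(X)$ be the average of $\Phi$ over its subsequences of length $r$, and put
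\[
\operatorname{work}(X):=\sum_{r=1}^n\frac n{r^2}\,\Phi_r(X).
\]
For $X$ in general position, the randomized incremental construction of the hull takes $O(\operatorname{work}(X))$ expected arithmetic operations~\cite{CMS93}.

\begin{corollary}[incremental construction]
For every $\delta$-perturbation $Z$ of $P$,
\[
\EE\,\operatorname{work}(Y)=O\big(\rho^{(d-1)/2}\beta^{d-2}\cdot\operatorname{work}(Z)\big).
\]
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{theo-hull} remains valid for $r\le n$ points when $\rho$, $\sigma$ and $\tau$ are computed from $n$. Apply it to each subsequence of $P$, with the corresponding subsequence of $Z$ as competitor, and sum.
\qed
\end{proof}

\subsection{Object-preserving Perturbation}\label{sec-object}

Osbild~\cite{O12} proposes to translate each input object as a whole. For objects of bounded size, this does not affect our bound for hulls.

\begin{corollary}[objects]
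Let the input be partitioned into objects of at most $b$ points. Give all points of an object the same tapered shift, independently for different objects. Then the bound on $\EE\,\Phi(Y)$ in Theorem~\ref{theo-hull} holds with a constant that depends on $d$ and $b$.
\end{corollary}
\begin{proof}
The mass $\mu$ is unchanged, and independence was used only in Lemmas~\ref{lem-pairs} and~\ref{lem-count}. In Lemma~\ref{lem-pairs} we bound the probability of the flat case by using one point from each of the at least $n/b$ objects.

In Lemma~\ref{lem-count}, the number of points in a collector $S$ is at most $b$ times a sum of independent indicators whose total mean is at most $\mu(S)$. Its $k$-th moment is therefore $O((1+\mu(S))^k)$. After we fix the objects that meet $I$, the other objects avoid $R$ with probability at most $\exp(k-\mu(R)/b)$. The sum over the levels still converges.
\qed
\end{proof}

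\section{Appendix: List of Identifiers}

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}r}
Identifier & Meaning & Section\\\hline
$P$, $Y$ & original and randomly perturbed input & \ref{sec-def-policy}\\
$\delta$ & bound on the shift of a coordinate & \ref{sec-def-policy}\\
$\sigma$, $\tau$ & block length and grid unit & \ref{sec-def-policy}\\
$\rho$, $\beta$ & $\lceil\log(4dn)\rceil$ and $\log(1/\sigma)$ & \ref{sec-def-policy}\\
$U$ & possible positions of perturbed points & \ref{sec-def-policy}\\
$\mu$, $\nu$ & mass under the tapered and the free perturbation & \ref{sec-policy}\\
$S^+$, $\kappa$ & neighborhood of $S$ and growth constant & \ref{sec-growth}\\
$\Phi$, $\Psi$ & number of hull flags and of Delaunay flags & \ref{sec-size}\\
$\opt_\delta(P)$ & least hull size of a $\delta$-perturbation & \ref{sec-size}\\
$Z$ & competing point set & \ref{sec-flags}
\end{tabular}
\end{center}

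\end{document}
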